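# The Price of Preferences: A Sharp General Regret Bound for PbRL

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao et al. (2026) bound the regret of preference-based reinforcement learning (PbRL) by the dual episodic eluder dimension $d$ and the covering numbers of three classes, for values, backups and returns. We strengthen their theorem in three ways. The horizon factor falls from $H^{3/2}$ to $H$, the log covering number of the value class is capped at $d$, and the return class is no longer needed. For every continuously differentiable link with slope at least $\kappa$, the leading regret is $\widetilde O(d\sqrt T/\kappa+H\sqrt{dT\log\mathcal N})$, where $\mathcal N$ is the covering number of the backup class. Under a closure condition this last covering number also disappears, and for $d\ge H$ the minimax regret is $\widetilde\Theta(d\sqrt T/\kappa)$. We prove matching lower bounds and settle the horizon dependence that Mao et al. left as a conjecture.

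## 1. Introduction

In PbRL an agent never sees a reward. It sees one noisy bit per episode, which says which of two trajectories is better. Such feedback is common in language model post-training, where state spaces are far too large for tabular methods.

Mao et al. (2026) gave a value-based algorithm for this problem under general function approximation. Let $d$ be their dual episodic eluder dimension (DEED), and let $n_{\mathcal Q},n_{\widetilde{\mathcal Q}},n_{\mathcal R}$ be the log covering numbers of the value, backup and return classes. Their Theorem 4.1 bounds the regret by

$$
\widetilde O\Big(\sqrt{Td\,\big[H^3(n_{\mathcal Q}+n_{\widetilde{\mathcal Q}})+\kappa^{-2}n_{\mathcal R}\big]}+H^2\sqrt T\Big).\tag{1}
$$

They prove no lower bound, and they conjecture that the resulting loss of a factor $H$ in linear MDPs is inherent. This leaves a question:

*Which of the quantities in (1) does learning from preferences really cost?*

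We show that $H^3$ can be replaced by $H^2$, that $n_{\mathcal Q}$ can be replaced by $\min\{d,n_{\mathcal Q}\}$, and that the return class can be dropped. Our algorithm, *Betting-based Anchored Q-learning* (BAQ), has three components.

- **Backup forecasts with growing stakes.** The weight on a transition grows with the disagreement already accumulated in its episode. This controls the error of a whole trajectory without a variance model.
- **Returns implied by values.** A value function and its forecast backups determine a return. Comparisons are then needed only to choose among value functions.
- **A net built from the DEED.** The value functions that are compatible with a DEED of $d$ have metric entropy $\widetilde O(d)$, however large the class is.

### 1.1. Related Works

The closest work is Mao et al. (2026). We keep their protocol and complexity measure, and we use none of their lemmas. To our knowledge, (1) is the best previous bound in terms of the DEED.

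Chen et al. (2022) and Wang et al. (2023) handle trajectory preferences with a transition model. Chen et al. (2025) give model-free sample complexity bounds under coverability. They also learn from returns implied by a value function, in deterministic MDPs, where no backup has to be estimated. Cassel et al. (2024) and Liu et al. (2026) give computationally efficient algorithms for linear MDPs with aggregate or segment feedback, with higher powers of the dimension when transitions are unknown. Pavlovic et al. (2026) study kernel MDPs.

Moving the worst-case slope of a link into a lower-order term goes back to Faury et al. (2020). Ben Yahmed et al. (2026) and Zhang et al. (2026) do this for dueling bandits with general classes. Section 3.4 credits the other techniques we use.

## 2. Preliminaries

**MDPs** The MDP has horizon $H$, a fixed initial state $s_1$, kernels $P_h$ and mean rewards $r_h\in[0,1]$. A trajectory $\tau$ is any element of $\prod_h(\mathcal S_h\times\mathcal A_h)$. For $U=(U_h)_{h\le H}$ write

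$$
U(\tau)=\sum_hU_h(s_h,a_h),\qquad \|U\|_{\rm osc}=\sup_{\tau,\tau'}|U(\tau)-U(\tau')|=\sum_h(\sup U_h-\inf U_h).
$$

The return is $R^\star(\tau)=r(\tau)$, and $J(\pi)=\mathbb E_\pi R^\star(\tau)$ has maximum $J^\star$. For a value function $Q$, let $\pi_Q$ be its greedy policy, $V^Q_h(s)=\max_aQ_h(s,a)$, $V^Q_{H+1}=0$ and $(P^\star Q)_h=P_hV^Q_{h+1}$. Thus $Q^\star=r+P^\star Q^\star$. We write $[x]_c$ for $x$ clipped to $[-c,c]$.

**PbRL** In round $t$ the agent runs a policy $\pi^t$, observes $\tau^t$, and picks a trajectory $\tau'$ that it has already executed. It receives $o^t\sim\mathrm{Bern}(\phi(R^\star(\tau^t)-R^\star(\tau')))$. Its regret is $\mathrm{Regret}_T=\sum_{t\le T}(J^\star-J(\pi^t))$.

**Assumption 2.1** (Link). The link $\phi:[-H,H]\to[0,1]$ is known, and $\kappa|x-y|\le|\phi(x)-\phi(y)|\le\kappa'|x-y|$.

This is equivalent to Assumption 2.3 of Mao et al. It forces $1/\kappa\ge2H$. We take $\phi$ increasing, flipping the labels otherwise.

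When $\phi$ is continuously differentiable, let $\mathcal I=\inf\phi'^2/(\phi(1-\phi))\ge4\kappa^2$ be its least Fisher information. Also fix $\ell_\phi\in(0,1]$ such that $\phi'$ varies by a factor of at most $2$ on every interval of length $2\ell_\phi$. The Bradley–Terry link has $\mathcal I=\kappa\asymp e^{-H}$ and $\ell_\phi=1/3$.

**Function Approximation** All given classes take values in $[0,H]$.

**Assumption 2.2** (Realizability and completeness). The agent knows classes $\mathcal Q$ and $\widetilde{\mathcal Q}$ with $Q^\star\in\mathcal Q$ and $P^\star\mathcal Q\subseteq\widetilde{\mathcal Q}$.

A return class $\mathcal R\ni R^\star$ is optional. Remark A.10 treats approximation error.

**Definition 2.3** (DEED). For a class $\mathcal F$ of functions of trajectories, let

$$
\dim_T(\mathcal F;\lambda)=\sup_{\tau_0,\dots,\tau_T}\sum_{t=1}^T\sup_{f\in\mathcal F}\min\Big\{1,\frac{(f(\tau_t)-f(\tau_{t-1}))^2}{\lambda+\sum_{1\le i<t}(f(\tau_i)-f(\tau_{i-1}))^2}\Big\}.
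$$

Then $\mathrm{deed}_T(\mathcal Q;\lambda)=\dim_T(\{Q-r-P^\star Q':Q,Q'\in\mathcal Q\};\lambda)$.

This is the quantity used by Mao et al., apart from the truncation at $1$, which can only decrease it. It is nonincreasing in $\lambda$.

Put $\lambda_0=\min\{H^2,1/(\kappa\kappa')\}$ and $\alpha=\sqrt{\lambda_0/T}/(2H)$. Let $n_{\mathcal Q}=1+\log\mathcal N(\mathcal Q,\alpha)$, where covers are subsets of the class and use the sup norm. Define $n_{\widetilde{\mathcal Q}}$ and $n_{\mathcal R}$ likewise, with $n_{\mathcal R}=\infty$ if no return class is given. The notation $\widetilde O$ hides polylogarithmic factors in $T,H,d,1/\delta,1/\lambda_0$.

## 3. Challenges in Sharpening the Bound

BAQ works with a finite list $\mathcal Q_0\subseteq\mathcal Q$, a finite list $\mathcal G$ of $[0,H]$-valued backups, and an accuracy $\omega\in(0,H]$. In one of its two modes it also uses a finite list $\mathcal R_0$. We require:

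- **(C1)** Some $Q^\sharp\in\mathcal Q_0$ has $\|Q^\sharp-Q^\star\|_{\rm osc}\le\omega$.
- **(C2)** For each $Q\in\mathcal Q_0$, some $g\in\mathcal G$ has $\sum_h\|g_h-(P^\star Q)_h\|_\infty\le\omega$.
- **(C3)** If $\mathcal R_0$ is used, some $R^\sharp\in\mathcal R_0$ has $\|R^\sharp-R^\star\|_{\rm osc}\le\omega_R$.

Set

$$
L=\lceil\log_2(8HT/\delta)\rceil,\quad\sigma^2=36H^2L,\quad\beta_1=8T\omega^2+512\sigma^2\big(\log(|\mathcal Q_0||\mathcal G|)+L\big).
$$

All estimation is done by a *betting forecaster*. Each bettor $i$ in a finite set $I$ starts with wealth $W(i)=1$. In each round it names a stake $w_i(x)$ for every possible forecast $x$. The forecaster picks $x$ with $\sum_iW(i)w_i(x)=0$. A residual $\zeta$ is then revealed, and $W(i)$ is multiplied by $1+\eta w_i(x)\zeta$. Total wealth is conserved, so no bettor can keep winning against the forecasts.

### 3.1. Errors Add along a Trajectory

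Let $x_h$ be the backup error at step $h$. Least squares controls $\sum_hx_h^2$, whereas comparisons involve $(\sum_hx_h)^2$. Passing between the two costs the extra factor $H$ under the root in (1). We control $\sum_h|x_h|$ directly.

For each $Q\in\mathcal Q_0$ we run a *backup forecaster*. Its bettors are $\mathcal G$, and its rounds are the steps $(t,h)$ with $t\ge2$. It chooses $\hat g^t_h\in[0,H]$ before seeing $s^t_{h+1}$. With $x_h=g_h(s_h^t,a_h^t)-\hat g^t_h$, the stake of $g$, the residual and the rate are

$$
w_h=\mathrm{sgn}(x_h)\min\Big\{H,\sum_{j\le h}|x_j|\Big\},\qquad\zeta^t_h=V^Q_{h+1}(s^t_{h+1})-\hat g^t_h,\qquad\eta=\frac1{32\sigma^2}.\tag{2}
$$

The total stake is nonincreasing in $\hat g_h^t$ and changes sign on $[0,H]$. At a jump we choose $\mathrm{sgn}(0)\in[-1,1]$ to make it zero.

The noise in these bets depends on the total variance of $V^Q$ along a trajectory. For $Q^\star$ this is $\widetilde O(H^2)$, but for other $Q$ it can be of order $H^3$. We therefore discard any $Q$ for which the observed excess

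$$
X_t(Q)=\sum_{i=2}^t\Big(\sum_h(\zeta^i_h)^2-\sigma^2\Big)_+
$$

is large.

### 3.2. Comparisons without a Return Class

Every trajectory is compared with the first one, the *anchor* $\tau^1$. Let $z(\tau)=R^\star(\tau)-R^\star(\tau^1)$.

A hypothesis is a pair $\theta=(Q,v)$ in $\Theta=\mathcal Q_0\times(\omega\mathbb Z\cap[-H,2H])$, where $v$ is a guess for $J^\star-R^\star(\tau^1)$. Its prediction of $z$, and the observable estimate of that prediction, are

$$
u_\theta(\tau)=v-V_1^Q(s_1)+(Q-P^\star Q)(\tau),\qquad\hat u^t_\theta=v-V^Q_1(s_1)+Q(\tau^t)-\sum_h\hat g^t_h .
$$

A single *return forecaster* chooses $\hat z^t\in[-H,H]$ after seeing $\tau^t$ and before seeing $o^t$. Each bettor offers a value $u\in[-H,H]$ and stakes $[u-\hat z^t]_\gamma$. The residual is $(o^t-\phi(\hat z^t))/\rho(\hat z^t)$, and $\eta=1/(16\varsigma^2)$. A valid forecast exists by continuity. There are two modes. The last four rows of the table are used in the confidence set and the analysis.

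| | Global mode (any link) | Local mode ($C^1$ link) |
|---|---|---|
| bettors $I$ | $R\in\mathcal R_0$ | $\theta\in\Theta$ |
| offer $u$ | $[R(\tau^t)-R(\tau^1)]_H$ | $[\hat u^t_\theta]_H$ |
| $\rho(x)$ | $\kappa$ | minimum of $\phi'$ within $\ell_\phi$ of $x$ |
| $\gamma$ | $2H$ | $\kappa^2\ell_\phi^3$ |
| $\varsigma$ | $1/\kappa$ | $2(\mathcal I^{-1/2}+H)$ |
| $\ell$ | $2H$ | $\ell_\phi$ |
| $\Lambda$ | $\kappa'/\kappa$ | $2$ |
| $\nu$ | $H$ | $\gamma\ell/(2H)$ |
| $E$ | $T\omega_R^2$ | $11\beta_1$ |

In local mode the number of bettors does not depend on $\mathcal G$. Backups are learned from transitions, so their complexity is not charged to the noisy labels in the leading term.

### 3.3. Covering Numbers

Since $Q^\star=r+P^\star Q^\star$, the DEED bounds the dimension of $\mathcal Q-Q^\star$. This does not make $\mathcal Q$ small. However, the agent can check for each candidate $U$ whether $\mathcal Q-U$ has small dimension, and few candidates pass.

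**Lemma 3.1.** *Let $\mathcal C$ be a class of functions $U=(U_h)$ with values in $[0,H]$, and let $1\le d<T/9$. Call $U\in\mathcal C$ central if $\dim_T(\mathcal C-U;\lambda)\le d$. The set of central elements contains a net of radius $21\sqrt{\lambda d/T}$ in $\|\cdot\|_{\rm osc}$ whose log size is $O(d\log(2+H^4T/\lambda))$.*

The net depends only on $\mathcal C,d,\lambda$ and $T$.

### 3.4. Previous Solutions

**Variance** Sharp horizon bounds usually combine the law of total variance (Azar et al., 2017) with weighted regression. For general classes this uses completeness for second moments (Agarwal et al., 2023), which Assumption 2.2 does not provide.

**Forecasting** The betting forecaster is defensive forecasting (Vovk et al., 2005) with the product update of Cesa-Bianchi et al. (2007). Turning forecasts into confidence sets follows Abbasi-Yadkori et al. (2012). A fixed reference trajectory appears in Wang et al. (2023).

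**Eluder arguments** Lemma A.8 adapts the bucket argument of Russo and Van Roy (2013). For binary classes, Hanneke (2024) observed that the eluder dimension bounds the log cardinality. Lemma 3.1 applies that idea when the dimension is controlled only around the unknown truth.

## 4. Algorithm

Let $\beta_2=33\Lambda E+128\varsigma^2(\log|I|+L)$, where $I$ is the set of return bettors, and let $\beta=\beta_1+\beta_2$. For sequences of any fixed length, define

$$
\mathbb B=\{a+b:\ \|a\|_2^2\le\beta,\ \|b\|_1\le\beta/\nu\}.
$$

This set is convex and symmetric, and it is closed under shrinking coordinates in absolute value.

---

**Algorithm 1** Betting-based Anchored Q-learning (BAQ)

1. Run any policy, and keep its trajectory $\tau^1$ as the anchor.
2. For $t=2,\dots,T$, perform Lines 3–6.
3. Let $\Theta_t$ contain the $\theta=(Q,v)$ with $X_{t-1}(Q)\le8\beta_1$ and $(\hat u^i_\theta-\hat z^i)_{2\le i<t}\in5\mathbb B$.
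4. Choose $\theta^t=(Q^t,v^t)\in\Theta_t$ with the largest $v$. If $\Theta_t$ is empty, choose any element of $\Theta$.
5. Run $\pi_{Q^t}$, and feed $\tau^t$ step by step to every backup forecaster.
6. Compute $\hat z^t$, compare $\tau^t$ with $\tau^1$, and update the return forecaster.

---

**Lines 3–4** keep the hypotheses that agree with the forecasts and choose the one that claims the largest gain over the anchor. **Lines 5–6** use one episode and one query.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $d\ge\max\{1,\mathrm{deed}_T(\mathcal Q;\lambda_0)\}$ be known, and put $n=\min\{d,n_{\mathcal Q}\}$. With suitable lists, each of the following holds with probability at least $1-\delta$.*

*(a) For every link, global mode gives*

$$
\mathrm{Regret}_T\le\widetilde O\Big(\sqrt{Td\,\big[H^2(n+n_{\widetilde{\mathcal Q}})+\kappa^{-2}\min\{n_{\mathcal R},\,n+n_{\widetilde{\mathcal Q}}\}\big]}+H^2d\Big).
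$$

*(b) For a continuously differentiable link, local mode gives*

$$
\mathrm{Regret}_T\le\widetilde O\Big((\mathcal I^{-1/2}+H)\sqrt{Tdn}+H\sqrt{Td\,n_{\widetilde{\mathcal Q}}}+\frac{Hd\,(n+n_{\widetilde{\mathcal Q}})}{(\kappa\ell_\phi)^4}\Big).
$$

Regret never exceeds $HT$, and $\min\{HT,H^2d\}\le\sqrt{H^3Td}$. Hence (a) implies (1). Remark A.10 extends this comparison to every $\lambda$, every covering scale and inexact classes.

The first term in (b) is at most $d\sqrt T/\kappa$, whatever the covering numbers are. For the Bradley–Terry link its factor is of order $e^{H/2}$, against $e^H$ in (1).

**Corollary 4.2** (No covering numbers). *Suppose also that $\dim_T(\widetilde{\mathcal Q}-P^\star Q;\lambda_0)\le d$ for all $Q\in\mathcal Q$. This is automatic if $r+\widetilde{\mathcal Q}\subseteq\mathcal Q$. Then for every link, with probability at least $1-\delta$,*

$$
\mathrm{Regret}_T\le\widetilde O\big(\kappa^{-1}\sqrt{Td(d+H)}\big).
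$$

**Theorem 4.3** (Lower bounds). *Let $H\ge2$, $\kappa\le1/(2H)$ and $\phi(x)=\frac12+\kappa x$. Let $k\ge1$ and $A\ge2$ be integers, and let $T\ge k^2A/\kappa^2$. There are two families of instances that satisfy Assumption 2.2, with $\mathrm{deed}_T(\mathcal Q;\lambda_0)=\widetilde O(kA)$ and $|\mathcal Q|,|\widetilde{\mathcal Q}|\le A^k$, on which every algorithm has worst-case expected regret at least*

*(a) $k\sqrt{AT}/(40\kappa)$ for the first family, which has known transitions and $|\mathcal R|\le A^k$;*

*(b) $(H-1)k\sqrt{AT}/40$ for the second family, which has $|\mathcal R|=1$.*

With $d\approx kA$, these bounds are of order $\kappa^{-1}\sqrt{Tdk}$ and $H\sqrt{Tdk}$. Take $k\approx\min\{n,n_{\mathcal R}\}$ in (a) and $k\approx n$ in (b). This shows that the leading term of Theorem 4.1(a) is minimax optimal up to logarithms whenever $n_{\widetilde{\mathcal Q}}$ is of order $n$. Taking $A=2$ in (a) shows that Corollary 4.2 is optimal for $d\ge H$.

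**Proposition 4.4** (Linear MDPs). *Over linear MDPs of dimension $d_0\ge2$ and links satisfying Assumption 2.1, the minimax regret is $\widetilde\Theta(\min\{HT,\ d_0H\sqrt T/\kappa\})$.*

*Remark 4.5.* Mao et al. obtain $d_0H\sqrt T\max\{H^{3/2},1/\kappa\}$. The minimax rate with observed rewards is $d_0H^{3/2}\sqrt T$ (He et al., 2023), so the price of preferences is $1/(\kappa\sqrt H)$ up to logarithms. At $\kappa\asymp1/H$ it is $\sqrt H$. The factor $H$ conjectured in their Remark 4.3 is therefore not inherent.

*Remark 4.6.* Capping $n_{\mathcal Q}$ can change the rate in $T$. Take $H=1$, actions in $[0,1]$, a linear link and $r(a)=(1-a)/8$. Let $\mathcal Q$ consist of $r$ and all $r+f$ with $f(0)=0$ and slopes in $[\frac14,\frac12]$. The increments of all these $f$ agree within a factor of $2$, so $d=O(\log T)$. But $\log\mathcal N(\mathcal Q,\alpha)\asymp1/\alpha$. Theorem A.11 of Mao et al. then gives order $T^{3/4}$ at its best $\alpha$, while Theorem 4.1 gives $\widetilde O(\sqrt T)$.

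## 5. Limitations and Future Directions

First, the guarantees are statistical. Neither the net nor the forecasters are computationally efficient.

Second, the net needs an upper bound on $d$, and we analyze it only for exact classes. It also uses the fact that the DEED ranges over all state–action sequences. If the DEED is restricted to reachable trajectories, Theorem 4.1 holds with $n=n_{\mathcal Q}$.

Third, the lower bounds use a linear link, so particular links may allow better rates. We do not know the optimal dependence on $n_{\widetilde{\mathcal Q}}$ when it is much larger than $n$. The last term of Theorem 4.1(b) is not optimized, and it is exponential in $H$ for the Bradley–Terry link.

# A. Proofs of the Upper Bounds

We condition on $\tau^1$ throughout. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$. Inside sums over rounds, $\mathbb E$ denotes expectation given the past.

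## A.1. Helper Lemmas

**Lemma A.1.** *Let $Z_j\in[0,b]$ be adapted. With probability at least $1-\delta'$, at all times, $\sum\mathbb EZ_j\le2\sum Z_j+2b\log(1/\delta')$.*

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$. So $\exp(\sum_j(\mathbb EZ_j/2-Z_j)/b)$ is a supermartingale. ∎

**Lemma A.2** (Betting). *Suppose $|\eta w_i\zeta|\le\frac12$ for all bettors and rounds. Fix one bettor, with stakes $w$. With probability at least $1-2\delta'$, at all times,*

$$
\sum w\,\mathbb E\zeta\le\min\Big\{2\eta\sum w^2\,\mathbb E\zeta^2,\ 4\eta\sum w^2\zeta^2\Big\}+\frac2\eta\log\frac{|I|}{\delta'} .
$$

*Proof.* Wealths stay positive and sum to $|I|$, so this bettor's wealth satisfies $W\le|I|$. Let $Z=\eta w\zeta$. Since $1/(1+Z)\le1-Z+2Z^2$, the process $W^{-1}\exp\sum(\mathbb EZ-2\mathbb EZ^2)$ is a supermartingale. Hence, with probability at least $1-\delta'$,

$$
\sum\mathbb EZ\le2\sum\mathbb EZ^2+\log(|I|/\delta').
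$$

Lemma A.1 with $b=\frac14$ gives $2\sum\mathbb EZ^2\le4\sum Z^2+\log(1/\delta')$. Divide by $\eta$. ∎

Call $(\tau_j,F_j)_{j\le m}$ a *$\Delta$-chain* for $\mathcal F$ if each $F_j$ is a member of $\mathcal F$ plus a constant, and

$$
|F_j(\tau_j)|>\Delta,\qquad\sum_{i<j}F_j(\tau_i)^2\le\Delta^2/4 .
$$

**Lemma A.3** (Chains are short). *Let $\dim_T(\mathcal F;\lambda)\le d$ with $1\le d<T/9$, and let $\Delta^2\ge27\lambda d/T$. Every $\Delta$-chain has length $m\le10d$.*

*Proof.* Let $q$ be the least odd integer with $q\ge\lambda/\Delta^2$. Then $9qd<T$. For $q=1$ this is assumed. For $q\ge3$ it follows from $q<3\lambda/\Delta^2$.

Walk from $\tau_1$ to $\tau_m$, crossing each edge $(\tau_{j-1},\tau_j)$ back and forth $q$ times in total. On that edge the squared increment $D$ of $F_j$ is at least $\Delta^2/4$. Its squared increments on the earlier edges, counted once each, sum to at most $4\cdot\Delta^2/4$. Constants cancel in increments. So each step of the walk contributes to Definition 2.3 at least

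$$
\frac D{\lambda+q\Delta^2+qD}\ge\frac D{2q\Delta^2+qD}\ge\frac1{9q}.
$$

If the walk had $T$ or more steps, its first $T$ steps would contribute more than $d$. So it has fewer, and we may pad it by repeating its last point. Its $q(m-1)$ steps give $(m-1)/9\le d$. ∎

**Lemma A.4** (Total variance). *Let $\xi^\star_h=V^\star_{h+1}(s_{h+1})-P_hV^\star_{h+1}(s_h,a_h)$. Under any policy, $\sum_h(\xi_h^\star)^2\le6H^2L$ with probability at least $1-2^{-L}$.*

*Proof.* Write $p_j=P_jV^\star_{j+1}(s_j,a_j)$, so that $0\le p_j\le V_j^\star(s_j)\le H$. Given the history up to $s_h$,

$$
\mathbb E\sum_{j\ge h}(\xi_j^\star)^2\le\mathbb E\sum_{j\ge h}\big(V^\star_j(s_j)^2-p_j^2\big)\le2H\,\mathbb E\sum_{j\ge h}\big(V^\star_j(s_j)-p_j\big)=2HV_h^\star(s_h)\le2H^2 .
$$

By Markov's inequality, after any stopping time the remaining sum exceeds $4H^2$ with probability at most $\frac12$. Each term is at most $H^2$. So once the partial sum has passed $6H^2j$, it passes $6H^2(j+1)$ with conditional probability at most $\frac12$. Induction on $j$ finishes the proof. ∎

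## A.2. The Good Hypothesis

Let $v^\star=J^\star-R^\star(\tau^1)$, let $v^\sharp$ be the least grid point with $v^\sharp\ge v^\star$, and put $\theta^\sharp=(Q^\sharp,v^\sharp)$. Define $F_\theta=u_\theta-z$. Then $F_\theta$ is $Q-r-P^\star Q$ plus a constant, and $|F_\theta|\le5H^2$.

Telescoping gives $\mathbb E_{\pi_Q}(Q-P^\star Q)(\tau)=V_1^Q(s_1)$. Therefore

$$
\mathbb E_{\pi_Q}F_\theta(\tau)=(v-v^\star)+\big(J^\star-J(\pi_Q)\big).\tag{3}
$$

Define $\xi_h^\sharp$ like $\xi_h^\star$, with $V^{Q^\sharp}$ in place of $V^\star$.

**Lemma A.5.** *On every trajectory, $|F_{\theta^\sharp}|\le2\omega$ and $\sum_h|\xi^\sharp_h-\xi^\star_h|\le\omega$.*

*Proof.* By (C1), $Q_h^\sharp-Q_h^\star$ takes values in an interval of length $\omega_h$, with $\sum_h\omega_h\le\omega$. The function $D_h=V_h^{Q^\sharp}-V_h^\star$ and all its averages take values in the same interval. This proves the second claim. For the first,

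$$
F_{\theta^\sharp}(\tau)=(v^\sharp-v^\star)+\big[(Q_1^\sharp-Q_1^\star)-D_1(s_1)\big]+\sum_{h\ge2}\big[(Q_h^\sharp-Q_h^\star)-P_{h-1}D_h\big],
$$

with functions evaluated along $\tau$. The first term lies in $[0,\omega]$, and the $h$-th bracket is at most $\omega_h$ in absolute value. ∎

## A.3. Accuracy of the Backup Forecasts

For $Q\in\mathcal Q_0$, fix $g$ as in (C2). With $x_h$ as in (2), let

$$
Y_t=\sum_h|x_h|,\qquad\bar Y_t=\min\{Y_t,H\},\qquad\psi_t=Y_t\bar Y_t,\qquad\Psi_t(Q)=\sum_{i=2}^t\psi_i .
$$

By (C2),

$$
|\hat u^t_\theta-u_\theta(\tau^t)|\le Y_t+\omega.\tag{4}
$$

**Lemma A.6.** *With probability at least $1-(T+2)2^{-L}$, for all $t$:*

*(i) every $Q\in\mathcal Q_0$ with $X_t(Q)\le8\beta_1$ has $\Psi_t(Q)\le2\beta_1$;*

*(ii) $X_t(Q^\sharp)\le8\beta_1$.*

*Proof.* In one episode, $\mathbb E\zeta_h=x_h+e_h$, where $e_h=(P^\star Q-g)_h(s_h,a_h)$ and $\sum_h|e_h|\le\omega$. Since $y\mapsto\min\{y,H\}$ is nondecreasing,

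$$
\sum_hw_hx_h\ge\int_0^{Y_t}\min\{y,H\}\,dy\ge\psi_t/2 .
$$

Also $|w_h|\le\bar Y_t$, so $|\sum_hw_he_h|\le\bar Y_t\omega\le\psi_t/4+\omega^2$. With $S_t=\sum_h\zeta_h^2$, we obtain

$$
\sum_hw_h\mathbb E\zeta_h\ge\psi_t/4-\omega^2,\qquad\sum_hw_h^2\zeta_h^2\le\bar Y_t^2S_t\le\sigma^2\psi_t+H^2(S_t-\sigma^2)_+ .
$$

Every bettor has $|\eta w\zeta|\le H^2/(32\sigma^2)\le\frac12$. Apply the second bound of Lemma A.2 with $\delta'=e^{-L}/|\mathcal Q_0|$, and take a union bound over $Q$. For all $Q$ and $t$,

$$
\frac{\Psi_t}4-T\omega^2\le\frac{\Psi_t}8+\frac{H^2X_t}{8\sigma^2}+64\sigma^2\big(\log(|\mathcal Q_0||\mathcal G|)+L\big).
$$

Since $\sigma^2\ge8H^2$, this gives

$$
\Psi_t(Q)\le\beta_1+X_t(Q)/8,\tag{5}
$$

which proves (i).

For $Q^\sharp$, write $\zeta_h=\xi_h^\star+(\xi^\sharp_h-\xi^\star_h)+e_h+x_h$. Note that $\sum_hx_h^2\le HY_t\le H^2+\psi_t$. Lemma A.4, applied to every episode, and Lemma A.5 give

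$$
S_t\le4\big(6H^2L+2\omega^2+H^2+\psi_t\big)\le\sigma^2+4\psi_t .
$$

By (5), $X_t\le4\Psi_t\le4\beta_1+X_t/2$. This proves (ii). ∎

## A.4. Accuracy of the Return Forecasts

**Lemma A.7.** *On the event of Lemma A.6, outside a further event of probability $2e^{-L}$, we have $(z(\tau^i)-\hat z^i)_{2\le i\le t}\in\mathbb B$ for all $t$.*

*Proof.* Follow the bettor $R^\sharp$ in global mode and $\theta^\sharp$ in local mode. In a given round write $z=z(\tau^t)$, $x=z-\hat z^t$ and $e=u-z$, where $u$ is its offer. Its stake is $w=[x+e]_\gamma$.

*Step 1: $\sum e^2\le E$.* In global mode this follows from (C3). In local mode, (4), Lemma A.5 and the clipping give $|e|\le\min\{Y_t,2H\}+3\omega$. Hence $e^2\le4\psi_t+18\omega^2$. By Lemma A.6, these sum to at most $8\beta_1+18T\omega^2\le11\beta_1$.

*Step 2: the residual.* Let $\mu=\mathbb E\zeta$. In both modes $|\zeta|\le1/\kappa$, $\gamma\le\ell$ and $\eta\gamma/\kappa\le\frac12$. The mean $\mu$ has the sign of $x$, and $|\mu|\ge\min\{|x|,\ell\}$.

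If $|x|\le\ell$, then $|\mu|\le\Lambda|x|$ and $\mathbb E\zeta^2\le\varsigma^2$. In local mode the last bound holds because

$$
\mathbb E\zeta^2=\frac{\phi(z)(1-\phi(z))}{\rho(\hat z^t)^2}+\mu^2\le\frac4{\mathcal I}+4\ell^2 .
$$

The case $|x|>\ell$ arises only in local mode.

*Step 3: the mean gain.* Let $\chi=\min\{|x|,\gamma\}\min\{|x|,\ell\}$.

If $|e|\le|x|/2$, then $w$ has the sign of $x$ and $|w|\ge\frac12\min\{|x|,\gamma\}$. So $w\mu\ge\chi/2$.

Otherwise $|x|<2|e|$, so $\chi\le4e^2$ and $|w|\le3|e|$. If $|x|\le\ell$, then $|w\mu|\le6\Lambda e^2$. If $|x|>\ell$, then $|w\mu|\le\gamma/\kappa\le\ell^2\le4e^2$. In every case,

$$
w\mu\ge\chi/2-8\Lambda e^2 .
$$

*Step 4: the second moment.* We claim that $w^2\mathbb E\zeta^2\le2\varsigma^2(\chi+e^2)$. If $|x|\le\ell$, this follows from $|w|\le\min\{|x|,\gamma\}+|e|$. If $|x|>\ell$, then $w^2\mathbb E\zeta^2\le\gamma^2/\kappa^2=\gamma\ell^3\le\varsigma^2\chi$.

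*Step 5: conclusion.* The first bound of Lemma A.2, with $\delta'=e^{-L}$, gives

$$
\sum\big(\chi/2-8\Lambda e^2\big)\le\tfrac14\sum(\chi+e^2)+32\varsigma^2(\log|I|+L).
$$

Thus $\sum\chi\le\beta_2$. Rounds with $|x|\le\gamma$ have $x^2=\chi$. The other rounds occur only in local mode. There $|x|\le2H$ gives $\chi\ge\gamma\ell|x|/(2H)=\nu|x|$. Splitting the sequence into these two kinds of round proves the claim. ∎

## A.5. From Past Errors to Future Errors

**Lemma A.8.** *Let $\dim_T(\mathcal F;\lambda)\le d$ with $1\le d<T/9$. For $2\le t\le T$, let $F_t$ be a member of $\mathcal F$ plus a constant, with $|F_t|\le5H^2$ and $(F_t(\tau^i))_{2\le i<t}\in9\mathbb B$. Then*

$$
\sum_t|F_t(\tau^t)|=O\big(\sqrt{(\beta+\lambda)dT}+dH^2+Ld\beta/\nu\big).
$$

*Proof.* Put $B_2=81\beta$, $B_1=9\beta/\nu$ and $\Delta_0=\sqrt{27(\beta+\lambda)d/T}$. Fix $\Delta\ge\Delta_0$, and open $K=1+\lfloor16B_2/\Delta^2+4B_1/\Delta\rfloor$ empty buckets.

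Process the indices with $|F_t(\tau^t)|>\Delta$ in increasing order. For such a $t$, write $F_t(\tau^i)=a_i+b_i$ for $i<t$, with $\|a\|_2^2\le B_2$ and $\|b\|_1\le B_1$. At most $16B_2/\Delta^2$ buckets have $\sum a_i^2>\Delta^2/16$. At most $4B_1/\Delta$ have $\sum|b_i|>\Delta/4$. So some bucket has $\sum F_t(\tau^i)^2\le\Delta^2/4$, and we put $t$ there.

Each bucket is a $\Delta$-chain. By Lemma A.3, at most $10dK$ indices have $|F_t(\tau^t)|>\Delta$. Integrating over $\Delta\in[\Delta_0,5H^2]$ bounds the sum by

$$
T\Delta_0+10d\Big(5H^2+\frac{16B_2}{\Delta_0}+4B_1\log_+\frac{5H^2}{\Delta_0}\Big).
$$

Since $\beta\ge H^2$, the logarithm is at most $L$. ∎

## A.6. Proof of Lemma 3.1

Let $\omega=21\sqrt{\lambda d/T}$, $\Delta=\omega/4$ and $m=\lfloor10d\rfloor+1$. Then $\Delta^2\ge27\lambda d/T$. Fix a trajectory $\tau_0$, and write $\bar U(\tau)=U(\tau)-U(\tau_0)\in[-H^2,H^2]$. Cut this range into $M=O(1+H^2\sqrt{T/\lambda})$ cells of width at most $\Delta/(2\sqrt m)$.

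Suppose $\mathcal P_1$ is a finite set of more than $M^m$ central elements that are pairwise more than $\omega$ apart. For $j=1,\dots,m$:

1. Choose two distinct members of $\mathcal P_j$, and a trajectory $\tau_j$ at which their barred values differ by more than $\omega/2$.
2. Group the members of $\mathcal P_j$ by the cell that contains their barred value at $\tau_j$. Let $\mathcal P_{j+1}$ be the largest group.

This is possible because $|\mathcal P_j|>M^{m-j+1}$.

Take any $U\in\mathcal P_{m+1}$. One of the two members chosen at stage $j$, call it $U_j$, satisfies $|\bar U_j(\tau_j)-\bar U(\tau_j)|>\Delta$. For $i<j$, both $U_j$ and $U$ lie in $\mathcal P_{i+1}$, so $|\bar U_j(\tau_i)-\bar U(\tau_i)|\le\Delta/(2\sqrt m)$.

Thus $(\tau_j,\bar U_j-\bar U)_{j\le m}$ is a $\Delta$-chain for $\mathcal C-U$ of length greater than $10d$. Since $U$ is central, this contradicts Lemma A.3. A maximal $\omega$-separated set of central elements therefore has at most $M^m$ members, and it is the required net. ∎

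## A.7. Proof of the Regret Bound

We first state a detailed version. It uses (C1)–(C3) in place of Assumption 2.2.

**Theorem A.9.** *Suppose Assumption 2.1 and (C1)–(C3) hold. Let $\lambda>0$ and $d\ge\max\{1,\mathrm{deed}_T(\mathcal Q;\lambda)\}$. With probability at least $1-\delta$,*

$$
\mathrm{Regret}_T=O\big(\sqrt{(\beta+\lambda)dT}+Ld(H^2+\beta/\nu)\big).
$$

*In global mode, $\mathrm{Regret}_T=O\big(L\sqrt{(\beta+\lambda)dT}+LdH^2\big)$.*

*Proof.* If $T\le9d$, the bound $HT$ suffices. Otherwise work on the events of Lemmas A.6 and A.7. All sequences below are indexed by $2\le i<t$.

Suppose $X_{t-1}(Q)\le8\beta_1$. Split $(Y_i)$ according to whether $Y_i\le H$. Lemma A.6(i) and $\nu\le H$ give $(Y_i)\in2\mathbb B$. The constant sequence $2\omega$ lies in $\mathbb B$. So (4) gives

$$
(\hat u^i_\theta-u_\theta(\tau^i))\in3\mathbb B .
$$

Now consider the identity

$$
\hat u^i_\theta-\hat z^i=\big(\hat u^i_\theta-u_\theta(\tau^i)\big)+F_\theta(\tau^i)+\big(z(\tau^i)-\hat z^i\big).
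$$

For $\theta^\sharp$, Lemmas A.5, A.6(ii) and A.7 place the right side in $3\mathbb B+\mathbb B+\mathbb B$. Hence $\theta^\sharp\in\Theta_t$, and so $v^t\ge v^\star$. For $\theta^t$, the same identity gives

$$
(F_{\theta^t}(\tau^i))\in5\mathbb B+3\mathbb B+\mathbb B=9\mathbb B.
$$

By (3) and Lemma A.1 with $\delta'=e^{-L}$,

$$
\mathrm{Regret}_T\le H+\sum_{t\ge2}\mathbb E_{\pi^t}|F_{\theta^t}|\le H+2\sum_{t\ge2}|F_{\theta^t}(\tau^t)|+10H^2L .
$$

Lemma A.8 gives the first claim. The failure probability is at most $(T+5)2^{-L}\le\delta$.

In global mode $\nu=H$. If $d\beta\le H^2T$, then $d\beta/H\le\sqrt{d\beta T}$. Otherwise $\mathrm{Regret}_T\le HT\le\sqrt{d\beta T}$. ∎

**Proof of Theorem 4.1.** We may assume $T\ge42^2d$, since otherwise $HT=O(H\sqrt{dT})$.

If $n_{\mathcal Q}\le d$, let $\mathcal Q_0$ be an $\alpha$-cover of $\mathcal Q$, and set $\omega=2H\alpha=\sqrt{\lambda_0/T}$. Otherwise let $\mathcal Q_0$ be the net of Lemma 3.1 for $\mathcal C=\mathcal Q$, and set $\omega=21\sqrt{\lambda_0d/T}$. Here $Q^\star$ is central, because $\mathcal Q-Q^\star=\mathcal Q-r-P^\star Q^\star$.

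In both cases (C1) holds, $\omega\le H$, $\log|\mathcal Q_0|=\widetilde O(n)$ and $T\omega^2=O(n\lambda_0)$. An $\alpha$-cover $\mathcal G$ of $\widetilde{\mathcal Q}$ satisfies (C2). Since $\lambda_0\le H^2$,

$$
\beta_1=\widetilde O\big(H^2(n+n_{\widetilde{\mathcal Q}})\big).
$$

(a) If $n_{\mathcal R}\le n+n_{\widetilde{\mathcal Q}}$, let $\mathcal R_0$ be an $\alpha$-cover of $\mathcal R$, with $\omega_R=2\alpha$. Otherwise let

$$
\mathcal R_0=\{\tau\mapsto(Q-g)(\tau):Q\in\mathcal Q_0,\ g\in\mathcal G\}.
$$

By Lemma A.5 and (C2), some member is within $3\omega$ of $R^\star$ plus a constant. So $\omega_R=6\omega$ works. Since $\Lambda\lambda_0\le\kappa^{-2}$, both cases give $\beta_2=\widetilde O(\kappa^{-2}\min\{n_{\mathcal R},n+n_{\widetilde{\mathcal Q}}\})$. Apply Theorem A.9 with $\lambda=\lambda_0$.

(b) Here $\log|I|=\widetilde O(n)$, so $\beta=\widetilde O(\varsigma^2n+H^2n_{\widetilde{\mathcal Q}})$. Also $H\le\varsigma\le2/\kappa$ and $\nu=\kappa^2\ell_\phi^4/(2H)$. Apply Theorem A.9 again. ∎

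**Proof of Corollary 4.2.** If $r+\widetilde{\mathcal Q}\subseteq\mathcal Q$, then $\widetilde{\mathcal Q}-P^\star Q\subseteq\mathcal Q-r-P^\star Q$, so the added hypothesis holds. That hypothesis says that every $P^\star Q$ is central in $\widetilde{\mathcal Q}$.

Take the nets of Lemma 3.1 for both $\mathcal Q$ and $\widetilde{\mathcal Q}$, with radius $\omega_0=21\sqrt{\lambda_0d/T}$. Form $\mathcal G$ from the second net by adding to each layer any constant in $(\omega_0/H)\mathbb Z\cap[-H,H]$ and clipping to $[0,H]$. Then (C1) and (C2) hold with $\omega=2\omega_0$, and $\log(|\mathcal Q_0||\mathcal G|)=\widetilde O(d+H)$.

Continue as in (a), with the second choice of $\mathcal R_0$. The additive term is absorbed, because $\min\{HT,H^2d\}\le\sqrt{H^3Td}\le\kappa^{-1}\sqrt{TdH}$. ∎

*Remark A.10* (Inexact classes). Suppose the three classes have sup-norm approximation error $\varepsilon_{\rm app}$, as in Mao et al. Take covers at any scale $\alpha>0$, and assume $\varepsilon=\varepsilon_{\rm app}+\alpha\le\frac12$. Then (C1)–(C3) hold with $\omega=2H\varepsilon$ and $\omega_R=2\varepsilon$. In global mode, for every $\lambda$ and without knowledge of $d$, Theorem A.9 applies with

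$$
\beta=\widetilde O\big(H^2(n_{\mathcal Q}+n_{\widetilde{\mathcal Q}})+\kappa^{-2}n_{\mathcal R}+T\varepsilon^2(H^2+\kappa'/\kappa)\big).
$$

The corresponding quantity in their Theorem A.11 has $H^3$ in the first term and $T\varepsilon(H^2+\kappa'/\kappa^2)$ as the last.

# B. Lower Bounds and Linear MDPs

## B.1. Helper Lemmas

**Lemma B.1.** *Suppose every $f\in\mathcal F$ has the form $\langle w_f,x(\tau)\rangle+c_f$ in $\mathbb R^p$, with $\|w_f\|\le B$ and $\|x(\tau)\|\le B'$. Then $\dim_T(\mathcal F;\lambda)\le2p\log(1+4TB^2B'^2/\lambda)$.*

*Proof.* Let $y_t=x(\tau_t)-x(\tau_{t-1})$ and $\Sigma_t=\lambda B^{-2}\mathrm{Id}+\sum_{i\le t}y_iy_i^\top$. By Cauchy–Schwarz, the $t$-th term of Definition 2.3 is at most $\min\{1,y_t^\top\Sigma_{t-1}^{-1}y_t\}$. These terms sum to at most $2\log(\det\Sigma_T/\det\Sigma_0)$ (Abbasi-Yadkori et al., 2011, Lemma 11). Now use $\|y_t\|\le2B'$. ∎

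The next lemma is the standard argument for parallel bandit problems (Audibert et al., 2014). Suppose each episode involves a choice $a^t\in[A]^k$. Instances are indexed by $b\in\{0,\dots,A\}^k$, and $\mathbb P_b$ is the law of the whole interaction. Let $m_b(a)=|\{i:a_i=b_i\}|$.

**Lemma B.2.** *Suppose $\sum_{c=1}^A\mathrm{KL}(\mathbb P_{(0,b_{-i})}\|\mathbb P_{(c,b_{-i})})\le A/8$ for all $i$ and $b_{-i}$. Then some $b\in[A]^k$ has $\mathbb E_b\sum_t(k-m_b(a^t))\ge kT/4$.*

*Proof.* Let $N_c$ count the rounds with $a_i^t=c$. By Pinsker's and Jensen's inequalities,

$$
\frac1A\sum_c\mathbb E_{(c,b_{-i})}N_c\le\frac TA+T\sqrt{\frac1{2A}\cdot\frac A8}\le\frac{3T}4 .
$$

Average over $b_{-i}$ and sum over $i$. ∎

We also use $\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le6(p-q)^2$ for $q\in[\frac14,\frac34]$.

## B.2. Proof of Theorem 4.3

**(a)** Use one state per layer. Distribute the $k$ coordinates of $a$ among the layers, with at most $\lceil k/H\rceil$ in each. Every coordinate with $a_i=b_i$ earns the reward

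$$
\Delta=\min\Big\{\frac1{10\kappa}\sqrt{\frac AT},\ \frac1{2\lceil k/H\rceil}\Big\}.
$$

Rewards lie in $[0,1]$ and $\kappa k\Delta\le\frac14$. So all preference probabilities lie in $[\frac14,\frac34]$.

Changing $b_i$ from $0$ to $c$ changes a preference probability by $\kappa\Delta$ if exactly one of the two compared trajectories has $a_i=c$. Otherwise it changes nothing. In each round the first case occurs for at most two values of $c$, whichever comparator is chosen. By the chain rule, the divergences sum to at most $12T\kappa^2\Delta^2\le A/8$.

Lemma B.2 gives expected regret at least $kT\Delta/4$. For $T\ge k^2A/\kappa^2$ this equals $k\sqrt{AT}/(40\kappa)$.

Let $\mathcal Q$ and $\mathcal R$ list the optimal value functions and the returns for $b\in[A]^k$, and let $\widetilde{\mathcal Q}=P^\star\mathcal Q$. Backups are constant in each layer, so the hypothesis of Corollary 4.2 also holds.

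**(b)** The first action is $a\in[A]^k$. It leads to a good chain of states with probability $\frac14+\Delta m_b(a)$, and otherwise to a bad chain. Here $\Delta=\sqrt{A/T}/10\le1/(10k)$. Each of the remaining $H-1$ steps pays $1$ on the good chain and $0$ on the bad one.

The return function does not depend on $b$, so only the first transition is informative. The divergences sum to at most $6T\Delta^2\le A/8$. Lemma B.2 gives expected regret at least $(H-1)kT\Delta/4$, as claimed.

Let $\mathcal Q$ list the optimal value functions. Let $\widetilde{\mathcal Q}$ list their backups, each taken in its own instance. All members of $\mathcal Q$ agree from layer $2$ on, so completeness holds.

In both families, $Q-r-P^\star Q'$ is an affine function of the one-hot encoding of $a$ in $\mathbb R^{kA}$. Lemma B.1 bounds the DEED by $\widetilde O(kA)$. All increments are at most $H$, and $\lambda_0=H^2$. So the truncation is inactive, and the same bound holds for the DEED of Mao et al. ∎

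## B.3. Proof of Proposition 4.4

In a linear MDP (Jin et al., 2020), $r_h=\langle\varphi_h,\vartheta_h\rangle$ and $P_h(\cdot\mid s,a)=\langle\varphi_h(s,a),\mu_h(\cdot)\rangle$ for known features $\varphi_h\in\mathbb R^{d_0}$. The normalization is $\|\varphi_h\|\le1$, $\|\vartheta_h\|\le\sqrt{d_0}$, and $\|\int f\,d\mu_h\|\le\sqrt{d_0}$ whenever $|f|\le1$.

**Upper bound.** Let $\mathcal Q=\widetilde{\mathcal Q}$ consist of the $[0,H]$-valued linear functions whose weights have norm at most $2H\sqrt{d_0}$ in each layer. Assumption 2.2 holds, and the log covering numbers are $\widetilde O(d_0H)$. Lemma B.1, applied to the concatenated features, gives $d=\widetilde O(d_0H)$.

Theorem 4.1(a) with $\delta=1/T$ gives expected regret $\widetilde O(d_0H\sqrt T/\kappa+d_0H^3)$. The second term is absorbed, because $\min\{HT,d_0H^3\}\le H^2\sqrt{d_0T}$ and $1/\kappa\ge2H$.

**Lower bound.** Take family (a) with $A=2$ and $k_0=\lfloor d_0/2\rfloor$ coordinates per layer. Let $\varphi_h$ be the one-hot encoding of the action, divided by $\sqrt{k_0}$ and padded with a zero if $d_0$ is odd. Let $\mu_h$ put the vector $\mathbf 1_{2k_0}/\sqrt{k_0}$ on the next state. That vector has norm $\sqrt2$, and the reward vector has norm $k_0\Delta\le\frac12$. So this is a linear MDP. For every $T$, the regret is at least

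$$
\frac{k_0HT\Delta}4=\Omega\big(\min\{HT,\ d_0H\sqrt T/\kappa\}\big).\qquad∎
$$
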